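\documentclass[preprint,1p]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newenvironment{prf}[1]{\par\medskip\noindent\textsc{#1.}\ }{\hfill$\square$\par\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}
\begin{frontmatter}

\title{Closed-Form Targeted Estimation of Inverse Covariance Matrices:\\ A Classification of Smooth Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the analytic expression for the ridge precision estimator of van Wieringen and Peeters extends to other penalties. The Gaussian log-likelihood in dimension $p\ge3$ is penalized by $\lambda P(\Omega-T)$, where $P$ is closed and convex, is three times continuously differentiable on an open domain, and has its only minimum at zero. We ask for an exact formula in the sample covariance matrix, the target $T$ and $\lambda$, valid for positive definite inputs and built from arithmetic, radicals and spectral decompositions. Up to a linear change of variables, a single one-parameter family of penalties admits such a formula with a $p\times p$ decomposition. It consists of the ridge penalty and its log-determinant deformations. For every other such penalty, any formula must decompose a matrix with at least $2^p$ rows. This bound is attained. In particular, among the penalties of this class that are finite everywhere, the existence of a small formula characterizes the ridge penalty.
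\end{abstract}

\begin{keyword}
closed form \sep Galois group \sep $\ell_2$-penalization \sep multivariate normal \sep precision matrix \sep target matrix
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{Intro}
Suppose that $n$ independent observations from $\mathcal N_p(0,\Omega^{-1})$ have sample covariance matrix $S$. A targeted estimator of the precision matrix $\Omega$ maximizes
\begin{equation}\label{lik}
\ln|\Omega|-\tr(S\Omega)-\lambda P(\Omega-T)
\end{equation}
over the positive definite (p.d.) matrices. Here $T$ is a p.d. target, $\lambda>0$, and $P$ is a convex penalty. For $P(Z)=\frac12\|Z\|_F^2$, van Wieringen and Peeters \cite[Lemma 1]{WP} found the maximizer to be
\begin{equation}\label{ridge}
\Big\{\big[\lambda I+\tfrac14(S-\lambda T)^2\big]^{1/2}+\tfrac12(S-\lambda T)\Big\}^{-1}.
\end{equation}
One spectral decomposition of a $p\times p$ matrix thus suffices, whether or not $S$ and $T$ commute. Much of the appeal of their estimator rests on this fact. Estimators with other penalties are generally computed by iteration, and one may wonder whether formulas for them have been overlooked.

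We settle this question for all smooth convex penalties with a unique minimum at zero, in every dimension $p\ge3$. We first recall the known formulas and define the \emph{order} of a penalty, which measures the largest eigenvalue problem that a formula in $(S,T,\lambda)$ has to solve (Section~\ref{Forms}). Section~\ref{Main} extends (\ref{ridge}) to a one-parameter family of penalties of order at most $p$. It then shows that, up to a linear change of variables, every other penalty in the class has order at least $2^p$, and that this bound is sharp. Section~\ref{Compare} applies a local version of the bound to bridge penalties, to Schatten penalties and to the ridge penalty with unpenalized diagonal. Limitations are discussed in Section~\ref{Discuss}.

\section{Penalties and Closed Forms}\label{Forms}

\subsection{Earlier Work}
The inverse of a convex combination of $S$ and a fixed matrix \cite{LW,SS}, called the archetypal Type I estimator in \cite{WP}, is rational in the data. Expression (\ref{ridge}) appears for $T=0$ in \cite{WT} and was obtained independently in \cite{KKS}. Its extensions to element-wise weights \cite{W19}, to the elastic net \cite{KROB} and to several classes \cite{BPEBW} are evaluated by iterative algorithms. We know of no published classification of the penalties that admit a formula.

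Galois theory has been used to exclude exact formulas in geometric optimization \cite{Bajaj} and in graph drawing \cite{BDEG}. The degree of the unpenalized Gaussian likelihood equations is studied in \cite{SU}. The closest result to ours is due to Kozhasov et al.\ \cite{KMQS}. They show by Morse theory that, among all inner products, the Frobenius inner product minimizes the number of critical points in rank-one matrix approximation. We count solutions in the same way. A count alone cannot answer our question, however: the equation behind (\ref{ridge}) has $2^p$ solutions and yet has a small formula.

\subsection{The Order of a Penalty}
Let $\Sy^p$ denote the real symmetric $p\times p$ matrices, with inner product $\langle U,V\rangle=\tr(UV)$. A \emph{penalty} is a lower semicontinuous convex function $P:\Sy^p\to[0,\infty]$ with $P(0)=0$. We call it \emph{smooth} if its domain $\{P<\infty\}$ is open, it is of class $C^3$ there, and it vanishes only at $0$. The last condition makes the estimator tend to $T$ as $\lambda\to\infty$.

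An \emph{input} is a triple $(S,T,\lambda)$ with $S\succ0$, $T\succ0$ and $\lambda>0$. For each input, (\ref{lik}) has a unique maximizer $\hat\Omega$. Let $\KK_0=\CC(S,T,\lambda)$ be the field of rational functions of the input.

\begin{definition}\label{Def}
The estimator has a \emph{closed form of order $d$} at an input if it is real analytic near that input and its entries, as germs of functions, belong to the last field of a finite chain
\[
\KK_0\subset\KK_1\subset\dots\subset\KK_s .
\]
Each step of the chain adjoins either a radical (of any index) or a root of a polynomial of degree at most $d$. The \emph{order} of $P$ is the least $d$ for which this holds on a dense set of inputs, and is $\infty$ if there is no such $d$.
\end{definition}

This is solvability by $d$-radicals \cite{Khov}; see also \cite{BDEG}. It permits arbitrary constants and any finite number of arithmetic operations and radicals. It permits matrix inversions of any size, and spectral decompositions and square roots of matrices with at most $d$ rows. Different formulas may be used on different regions.

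\section{Classification of Smooth Penalties}\label{Main}
We give the penalties that have a small formula (Section~\ref{Family}), and then exclude the other quadratic penalties (Section~\ref{Quad}) and the other smooth penalties (Section~\ref{General}). All proofs are in \ref{Proofs}.

\subsection{A Family of Closed-Form Estimators}\label{Family}
For $A\succ0$ and real $\gamma\ne0$ define
\begin{equation}\label{family}
P_{A,0}(Z)=\tfrac12\tr(AZAZ),\qquad
P_{A,\gamma}(Z)=\frac{\gamma\tr(AZ)-\ln|I+\gamma AZ|}{\gamma^2},
\end{equation}
where $P_{A,\gamma}(Z)=\infty$ unless $A^{-1}+\gamma Z\succ0$. These are smooth penalties, and $P_{A,\gamma}\to P_{A,0}$ as $\gamma\to0$. Replacing $\Omega$, $T$, $S$ by $A^{1/2}\Omega A^{1/2}$, $A^{1/2}TA^{1/2}$, $A^{-1/2}SA^{-1/2}$ reduces a general $A$ to $A=I$.

\begin{proposition}[Deformed ridge estimator]\label{PropFam}
Let $P=P_{I,\gamma}$ with $\gamma\in\mathbb R$, and let $S\succeq0$, $T\succ0$, $\lambda>0$. Put $F=\lambda I+\gamma S$ and $N=S-FT+\gamma I$. Then $N$ is diagonalizable with real eigenvalues and, whenever $F$ is invertible,
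\begin{equation}\label{deformed}
\hat\Omega=F^{-1}\Big\{\gamma I+\big[\lambda I+\tfrac14N^2\big]^{1/2}-\tfrac12N\Big\},
\end{equation}
with the principal square root. Every $P_{A,\gamma}$ has order at most $p$.
\end{proposition}

\begin{remark}
The family connects the two Type I estimators compared in \cite{WP}. For $\gamma=0$, expression (\ref{deformed}) equals (\ref{ridge}). For $\gamma>0$ and the particular target $T=I/\gamma$, it equals the archetype $[(1-w)S+wT^{-1}]^{-1}$ with $w=\lambda/(\lambda+\gamma^2)$.
\end{remark}

\subsection{Quadratic Penalties}\label{Quad}
Let $P(Z)=\frac12\langle Z,L(Z)\rangle$, where $L$ is a self-adjoint p.d. operator on $\Sy^p$. After absorbing $\lambda$ into $L$, the estimator is the p.d. solution of
\begin{equation}\label{eq}
X^{-1}-L(X)=M,
\end{equation}
with $M=S-L(T)$. We call $L$ \emph{Kronecker} if $L(U)=AUA$ for some $A\succ0$, that is, if $P=P_{A,0}$. For generic $M$, equation (\ref{eq}) has finitely many complex symmetric solutions. They are permuted by its Galois group over $\CC(M)$.

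\begin{theorem}[Quadratic penalties]\label{ThmQuad}
Let $p\ge2$, and let $L$ be p.d. and not Kronecker. For all real $M$ outside a proper algebraic set, (\ref{eq}) has at least $2^p$ real solutions. The Galois group contains every permutation of these solutions that fixes the non-real ones.
\end{theorem}

\begin{remark}\label{RemSing}
For $p\ge3$ it follows that such a penalty has no closed form of order less than $2^p$ (see Lemma~\ref{LemGal}). The matrix $M$ is an invertible affine function of $T$, and also of $S$. The bound therefore persists when $T$ is the only variable and $S$ is any fixed matrix $S\succeq0$, which covers $p>n$. It also persists when $S$ is the only variable.
\end{remark}

\subsection{General Penalties}\label{General}
A formula for a general penalty can be degenerated into a formula for each of its quadratic approximations. This leads to a criterion that can be checked at a single point.

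\begin{theorem}[Local criterion]\label{ThmLoc}
Let the penalty $P$ be finite and of class $C^2$ near $Z_0$. Let $\Gamma$ be a real $p\times q$ matrix of rank $q\ge3$. Suppose that the operator
\[
U\longmapsto\Gamma^{\top}\,\nabla^2P(Z_0)[\Gamma U\Gamma^{\top}]\,\Gamma
\]
on $\Sy^q$ is p.d. and not Kronecker. Then $P$ has order at least $2^q$.
\end{theorem}

Hence the Hessian of a smooth penalty of order less than $2^p$ is Kronecker wherever it is p.d. Very few functions have this property, and we arrive at the main result.

\begin{theorem}[Classification]\label{ThmMain}
Let $p\ge3$ and let $P$ be a smooth penalty. Exactly one of the following holds:
\begin{enumerate}[i.]
\item $P=P_{A,\gamma}$ for some $A\succ0$ and $\gamma\in\mathbb R$, and $P$ has order at most $p$;
\item $P$ has order at least $2^p$.
\end{enumerate}
If $P$ is finite everywhere, case (i) occurs only for $P(Z)=\frac12\|A^{1/2}ZA^{1/2}\|_F^2$.
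\end{theorem}

\begin{proposition}[Sharpness]\label{PropSharp}
For $p\ge3$, the smooth penalty $\frac12\|Z\|_F^2+\frac12(\tr Z)^2$ has order exactly $2^p$.
\end{proposition}

\section{Comparing Common Penalties}\label{Compare}
Theorem~\ref{ThmLoc} requires differentiability near one point only, and it allows a singular Hessian. It therefore also applies to penalties outside the smooth class.

\begin{corollary}\label{Cor}
Let $p\ge3$ and $a>1$.
\begin{enumerate}[i.]
\item The bridge penalty $\sum_{i,j}\Lambda_{ij}|Z_{ij}|^a$, with symmetric positive weights, has order at least $2^p$ unless $a=2$ and $\Lambda$ has rank one.
\item The Schatten penalty $\tr[(Z^2)^{a/2}]$ has order at least $2^p$ unless $a=2$.
\item For $p\ge4$, the penalty $\frac12\sum_{i\ne j}Z_{ij}^2$ has order at least $2^{p-1}$.
\end{enumerate}
\end{corollary}

The last penalty is the ridge counterpart of the graphical lasso with unpenalized diagonal. The smallest pathway analyzed in \cite{WP} has $p=47$ genes. Leaving the diagonal unpenalized there raises the order from at most $47$ to at least $2^{46}$.

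\begin{remark}
The free target is essential to Theorem~\ref{ThmMain}. Fix $T=0$ and take a Schatten penalty with integer $a\geq 2$. The estimator then shares its eigenvectors with $S$, and each of its eigenvalues solves an equation of degree $a$. Many penalties thus have a small formula in the Type II setting of \cite{WP}. It is the Type I formula that singles out the ridge.
\end{remark}

\section{Discussion}\label{Discuss}
Within smooth convex penalties and for $p\ge3$, the ridge formula (\ref{ridge}) extends to a linear change of variables and to the deformation (\ref{deformed}). Any further extension needs an eigenvalue problem of size at least $2^p$, and no order strictly between $p$ and $2^p$ occurs.

These statements concern exact algebraic formulas. The problems are convex, and our bounds do not limit their numerical approximation. For non-quadratic penalties the proof uses that $S$ ranges over p.d. matrices and that $\lambda$ is a variable. A formula valid only for $S$ of a given low rank is excluded only in the setting of Remark~\ref{RemSing}.

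Some questions remain open. The criterion does not cover the lasso or the elastic net, whose Hessians are zero or Kronecker wherever they exist. We have not determined whether the Galois group in Theorem~\ref{ThmQuad} is the symmetric group on all complex solutions. Finally, the effect of $\gamma$ on the risk of (\ref{deformed}) deserves study.

\appendix
\section{Proofs}\label{Proofs}
We use four standard results.
\begin{enumerate}[(F1)]
\item A dominant morphism between irreducible complex varieties of equal dimension is a finite unramified covering over a dense Zariski open set. Its monodromy group is the Galois group of the normal closure of the extension of function fields \cite{Harris}.
\item Consider a finite Galois extension and a discrete valuation on the larger field, with residue characteristic zero. The residue extension is Galois, and its group is a quotient of a subgroup of the original group \cite[Ch.~I, \S7]{Serre}.
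\item A proper Morse function that is bounded below has at least as many critical points as the sum of the mod 2 Betti numbers of its domain \cite{Milnor}. For the Grassmannian of $j$-planes in $\mathbb R^p$ this sum is $\binom pj$ \cite{MS}.
\item The eigenvalues and eigenprojections of $V+tU$, with $U,V\in\Sy^p$, can be chosen analytic in $t\in\mathbb R$ \cite[Ch.~II, Theorem 6.1]{Kato}.
\end{enumerate}
We write $m=p(p+1)/2$ and extend $\langle\cdot,\cdot\rangle$ bilinearly to complex symmetric matrices. For an invertible real $Q$, substituting $QXQ^\top$ for $X$ in (\ref{eq}) replaces $L$ by $U\mapsto Q^\top L(QUQ^\top)Q$ and $M$ by $Q^\top MQ$. Such a \emph{congruence} preserves positive definiteness and the Kronecker property.

\subsection{The Explicit Formula}
\begin{prf}{Proof of Proposition \ref{PropFam}}
A penalty that vanishes only at $0$ grows at least linearly, so the maximizer $\Omega$ exists for singular $S$ as well. Put $Z=\Omega-T$ and $B=I+\gamma Z\succ0$. As $\nabla P(Z)=ZB^{-1}$, we have
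\[
\Omega^{-1}-S=\lambda ZB^{-1}.
\]
Multiplication by $\gamma$ gives $F-\gamma\Omega^{-1}=\lambda B^{-1}$. Hence
\[
W:=\lambda B^{-1}\Omega=F\Omega-\gamma I .
\]
Multiplication on the right by $B$ gives instead
\[
\lambda W^{-1}=\Omega^{-1}B=S+FZ=W+N .
\]
Being a product of two p.d. matrices, $W$ is diagonalizable with positive eigenvalues. The map $w\mapsto\lambda/w-w$ from $(0,\infty)$ to $\mathbb R$ has inverse $x\mapsto(\lambda+x^2/4)^{1/2}-x/2$. This proves the claim on $N$ and (\ref{deformed}). Outside a proper algebraic set of inputs, $F$ is invertible and $N$ has distinct eigenvalues. There (\ref{deformed}) is a closed form of order $p$, by Lagrange interpolation at those eigenvalues.
\end{prf}

\subsection{Galois Groups of Closed Forms}
Call a finite group \emph{$d$-small} if all its non-abelian composition factors have at most $d!$ elements. This class is closed under subgroups, quotients and extensions. Call a finite set of elements \emph{$d$-solvable} over a field $\KK\supset\CC$ if they are algebraic over $\KK$ and the normal closure of the extension they generate has a $d$-small group. Enlarging $\KK$ preserves this property.

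\begin{lemma}\label{LemGal}
\begin{enumerate}[i.]
\item The entries of a closed form of order $d$ are $d$-solvable over $\KK_0$.
\item If a $d$-small group contains the symmetric group on $b\ge5$ letters, then $d\ge b$.
\item Let $X(u,M)$ be holomorphic near $(u_0,M_0)$, and let $\mathcal M_u$ be the field of meromorphic germs in $u$ at $u_0$. If $X$ is $d$-solvable over $\mathcal M_u(M)$, then $X(u_0,M)$ is $d$-solvable over $\CC(M)$.
\end{enumerate}
\end{lemma}

\begin{prf}{Proof}
(i) Take the normal closures over $\KK_0$ of the fields in the chain. The group of each step embeds in a product of cyclic groups or of symmetric groups on $d$ letters.

(ii) The alternating subgroup is simple and $d$-small, so $b!/2\le d!$.

(iii) Take $u_0=0$ and write $u=(u_1,u')$. The order of vanishing along $u_1=0$ is a discrete valuation on the meromorphic germs in $(u,M)$. The valuation of a polynomial in $M$ is the least valuation of its coefficients. So $\mathcal M_u(M)$ has residue field $\mathcal M_{u'}(M)$. Extend the valuation from the field generated by $X$ to its normal closure. By (F2), the residue $X(0,u',M)$ is $d$-solvable over $\mathcal M_{u'}(M)$. Repeat this for the other coordinates of $u$.
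\end{prf}

\subsection{Quadratic Penalties}
Throughout this subsection $L$ is p.d. Define $\Phi(X)=X^{-1}-L(X)$ on the invertible complex symmetric matrices. Its derivative is $-H_X$, where
\[
H_X(U)=X^{-1}UX^{-1}+L(U)
\]
is a symmetric operator. As $H_I$ is invertible, (F1) applies. Thus $\Phi$ is a finite unramified covering over $\OO=\{M:\delta(M)\ne0\}$ for some nonzero polynomial $\delta$. Since $\Phi$ is odd, we may take $\OO=-\OO$.

A \emph{pair} is an ordered couple $(X,Y)$ with $\Phi(X)=\Phi(Y)$. If this value lies in $\OO$, we call $X$ and $Y$ \emph{linked} when they are equal or their transposition belongs to the monodromy group. This is an equivalence relation on each fiber. It is preserved along every path of pairs over $\OO$.

Our aim is to link all real solutions. As in \cite{Harris}, we combine one transposition with a connectedness statement for pairs. The exceptional operators arise through the following classical fact on rank preservers (cf.\ \cite{Lim}). Let $\mathcal R_r$ be the variety of complex symmetric matrices of rank at most $r$. For $1\le r<p$ it is irreducible, of codimension $\binom{p-r+1}2$, with singular locus $\mathcal R_{r-1}$.

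\begin{lemma}\label{LemRank}
Let $1\le r<p$. If the set of real $U\in\mathcal R_r$ with $L(U)\in\mathcal R_r$ has real dimension $\dim_{\CC}\mathcal R_r$, then $L$ is Kronecker.
\end{lemma}

\begin{prf}{Proof}
The set is Zariski dense in $\mathcal R_r$, so the invertible map $L$ sends $\mathcal R_r$ onto itself. Passing repeatedly to singular loci gives $L(\mathcal R_1)=\mathcal R_1$. Hence $L$ induces an automorphism of projective $(p-1)$-space, and $L(vv^\top)$ is proportional to $Avv^\top A^\top$ for an invertible complex $A$. The factor is a continuously varying eigenvalue of a fixed operator, and so is constant. After rescaling, $L(U)=AUA^\top$.

Self-adjointness gives $A^\top=\pm A$. Moreover, $(v^\top Av)^2=\langle vv^\top,L(vv^\top)\rangle>0$ for real $v\ne0$. Thus $A$ is real, symmetric and definite, and we may choose its sign.
\end{prf}

For a pair put $D=X-Y$ and $R=YX^{-1}$. The pair condition reads $L(D)=X^{-1}-Y^{-1}$, so that
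\begin{equation}\label{K}
K:=D\,L(D)=2I-R-R^{-1}.
\end{equation}
Call the pair \emph{regular} if the eigenvalues of $R$ satisfy $r_ar_b\ne1$ for all $a,b$, including $a=b$.

\begin{lemma}\label{LemReg}
The regular pairs form a connected complex manifold.
\end{lemma}

\begin{prf}{Proof}
For a regular pair, $r\mapsto2-r-1/r$ is injective on the spectrum of $R$ and has nonzero derivative there. Hence $K$ has no eigenvalue $0$ or $4$, and $R=\rho(K)$, where $\rho$ is a holomorphic branch of the inverse function near each eigenvalue of $K$. Also $X=(I-R)^{-1}D$.

Conversely, take $D$ such that $K=DL(D)$ has no eigenvalue $0$ or $4$, and choose a branch at each distinct eigenvalue. Put $R=\rho(K)$, $X=(I-R)^{-1}D$ and $Y=X-D=RX$. Both matrices are symmetric, since every $K^kD$ is. Furthermore,
\[
X^{-1}-Y^{-1}=D^{-1}(I-R)(I-R^{-1})=L(D).
\]
So we obtain a pair, and it is regular. Nearby pairs use the same branch $\rho$, and therefore $D$ is a local holomorphic coordinate.

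Restrict further to those $D$ for which $K$ has the largest possible number of distinct eigenvalues. They form a nonempty Zariski open set. The regular pairs above it are dense among all regular pairs and form a covering of it. Along the line $tD$, an eigenvalue $k$ becomes $t^2k$. The equation $2-r-1/r=t^2k$ has discriminant $t^2k(t^2k-4)$. A loop around $t=2/\sqrt k$ thus changes the branch at $k$ and at no other eigenvalue. So the covering is connected.
\end{prf}

\begin{lemma}\label{LemFold}
If $L$ is not Kronecker, every regular pair over $\OO$ is linked.
\end{lemma}

\begin{prf}{Proof}
It suffices to find one linked regular pair over $\OO$. Indeed, the manifold of Lemma~\ref{LemReg} stays connected when a proper analytic subset is removed.

We have $\Phi(\mathrm iB)=-\mathrm i\Psi(B)$ with $\Psi(B)=B^{-1}+L(B)$, and this substitution leaves $R$ unchanged. We therefore work with $\Psi$, and transport $\delta$ accordingly. The derivative of $\Psi$ is the symmetric operator
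\[
J_B(U)=L(U)-B^{-1}UB^{-1}.
\]

\emph{Step 1: singular points.} The open cone $\mathcal P=\{V\succ0:L(V)\succ0\}$ is nonempty. Otherwise, separating the p.d. cone from its preimage under $L$ would give $U\ne0$ with $U\succeq0$ and $L^{-1}(U)\preceq0$, contrary to $\langle U,L^{-1}(U)\rangle>0$.

For $V\in\mathcal P$ let $C(V)$ be the unique p.d. solution of $C\,L(V)\,C=V$. It is analytic in $V$, and its level sets are the sets $\mathcal P\cap\ker J_C$. Restrict $V$ to a small open set on which this map has constant rank $m-e$. Its image is a real manifold $\mathcal C$ of codimension $e$, and $\dim\ker J_C=e\ge1$ along $\mathcal C$.

\emph{Step 2: $e=1$.} Suppose $e\ge2$. Fix $V$ in the open set, and apply a congruence so that $C(V)=I$. Let $\mathcal E=\{U\in\Sy^p:L(U)=U\}$ be the kernel of $J_I$, and let $\mathcal N$ be the normal space of $\mathcal C$ at $I$. Both have dimension $e$.

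The kernels form a vector bundle over $\mathcal C$. Differentiate $J_C(U)=0$ along a section, in a tangent direction $\dot C$, and pair the result with $U$. This gives $\tr(\dot CU^2)=0$. So squaring maps $\mathcal E$ into $\mathcal N$. Its derivative at $V\succ0$ is injective, and hence it covers a neighborhood of $V^2$ in $\mathcal N$. By analytic continuation, the p.d. square root maps all p.d. elements of $\mathcal N$ into $\mathcal E$. Applying this to $U^2+\eta V^2$ with $\eta\downarrow0$ shows that $\mathcal E$ contains $(U^2)^{1/2}$, and hence the positive part of $U$, for every $U\in\mathcal E$.

Choose $U\in\mathcal E$ not proportional to $V$. Then $V+tU$ is invertible and indefinite for $t$ in some interval. There its positive part is a fixed, nonempty and proper partial sum of the analytic spectral decomposition (F4). This sum lies in $\mathcal E$ on the interval, and hence for all $t$. At $t=0$ we obtain
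\begin{equation}\label{split}
V=V_1+V_2,\qquad \operatorname{rank}V_1=\operatorname{rank}L(V_1)=r,\qquad V_1\,L(V_2)=0,
\end{equation}
with $1\le r<p$.

These conditions are invariant under congruence. So, in the original coordinates, every $V$ in an open set has such a decomposition. Given $V_1$, the last condition confines $V_2$ to a linear space of dimension $\binom{p-r+1}2$. For some $r$, the semialgebraic set of possible $V_1$ must therefore have dimension $m-\binom{p-r+1}2$. Lemma~\ref{LemRank} makes $L$ Kronecker, a contradiction.

\emph{Step 3: a fold.} At $C=C(V)\in\mathcal C$, the operator $J_C$ now has kernel $\CC V$ and image $V^\perp$. Moreover,
\[
\langle V,\mathrm d^2\Psi_C(V,V)\rangle=2\tr[(VC^{-1})^3]>0 .
\]
By the Morse lemma with parameters, $\Psi$ has the form $(y,s)\mapsto(y,w)=(y,s^2)$ in local holomorphic coordinates. The manifold $\mathcal C$ lies in $\{s=0\}$, has real dimension $m-1$, and consists of real matrices. Hence a holomorphic function of $y$ that vanishes on $\mathcal C$ vanishes identically.

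Write $\delta=w^a\delta_1$ with $\delta_1(y,0)\not\equiv0$. After moving $C$ within $\mathcal C$, we may assume that $C$ has coordinates $(0,0)$ and that $\delta$ has no zeros off $\{w=0\}$ in a small polydisc.

A loop around $w=0$ exchanges the two solutions $C\pm csV+O(s^2)$, where $c\ne0$. For this pair $R=I-2csVC^{-1}+O(s^2)$. The eigenvalues $\nu_a$ of $VC^{-1}$ are positive, and
\[
r_ar_b=1-2cs(\nu_a+\nu_b)+o(s).
\]
The pair is thus regular for small $s\ne0$.

\emph{Step 4: the loop fixes all other solutions.} A cycle of length $k$ of the loop gives a solution $B(y,t)$ of $\Psi(B)=M(y,t^k)$ that is holomorphic for $t\ne0$. It is meromorphic along $t=0$, since its entries are integral over $\CC[M,1/\delta]$. Symmetry of $J_B$ gives
\begin{equation}\label{closed}
\langle\partial_tB,\partial_{y_i}M\rangle=\langle\partial_tM,\partial_{y_i}B\rangle .
\end{equation}

Suppose that $B=B_0(y)t^{-l}+\cdots$ with $l\ge1$ and $B_0\not\equiv0$. Choose $y$ belonging to a point $C(V')$ of $\mathcal C$ at which $B_0(y)\ne0$. The coefficient of $t^{-l-1}$ in (\ref{closed}) shows that $B_0(y)$ is orthogonal to all $\partial_{y_i}M(y,0)$. These span $V'^\perp$, so $B_0(y)$ is a nonzero multiple of $V'$. On the other hand, $B(M-L(B))=I$ forces $B_0L(B_0)=0$. This is impossible, since $V'$ and $L(V')$ are invertible.

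So $B$ is holomorphic, and so is $B^{-1}=M-L(B)$. Put $B_*=B(0,0)$. If $J_{B_*}$ is invertible, then $k=1$ by the inverse function theorem. Suppose it is singular. Its image contains all $\partial_{y_i}M(0,0)$ and hence equals $V^\perp$. Its kernel is then $\CC V$, which means $B_*L(V)B_*=V$. Consequently both $B_*L(V)$ and $CL(V)$ are square roots of $VL(V)$, and
\[
2\tr[B_*L(V)]=\langle V,\Psi(B_*)\rangle=\langle V,\Psi(C)\rangle=2\tr[CL(V)].
\]
The eigenvalues of $CL(V)$ are positive, and those of $B_*L(V)$ agree with them up to sign. Equality of the traces makes all signs positive. Uniqueness of the principal square root gives $B_*=C$. So the only nontrivial cycle is the transposition of Step~3.
\end{prf}

For real $M$, strict convexity gives (\ref{eq}) a unique p.d. solution $X^+(M)$. The unique negative definite solution is $X^-(M)=-X^+(-M)$.

\begin{lemma}\label{LemReal}
If $L$ is not Kronecker and $M\in\OO$ is real, every real solution of (\ref{eq}) is linked to $X^+(M)$.
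\end{lemma}

\begin{prf}{Proof}
Suppose not. Among all real $M\in\OO$, choose a real solution $Y$ that is not linked to $X=X^+(M)$ and has the least number $j$ of positive eigenvalues. Continue both to analytic functions of real $M$ in a small ball. Every nearby real pair is of the form $(X(M),Y(M))$. None of these pairs is linked, so by Lemma~\ref{LemFold} none is regular.

The eigenvalues $r_1\ge\dots\ge r_p$ of $R$ are real, and exactly $j$ are positive. Pass to a smaller ball on which each relation $r_a=r_b$ and $r_ar_b=1$ holds either everywhere or nowhere. There we can write
\[
X=QQ^\top,\qquad Y=Q\diag(r_1,\dots,r_p)Q^\top,
\]
with $Q$ and the $r_a$ analytic in $M$. When working at one point, we apply a congruence so that $Q=I$ there.

\emph{Step 1: no $r_a$ equals $-1$.} For $t>1$ close to $1$, the equations
\[
x_a-y_a=t(1-r_a),\qquad x_ay_a=r_a
\]
have real solutions near $(1,r_a)$, and $(x_a+y_a)^2=t^2(1-r_a)^2+4r_a>0$. Passing to $\diag(x_a)$ and $\diag(y_a)$ multiplies both $X-Y$ and $X^{-1}-Y^{-1}$ by $t$. We thus obtain a nearby pair without the eigenvalue $-1$. By the choice of the ball, this eigenvalue occurs nowhere on it.

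\emph{Step 2: level sets of $D$.} The derivative of $M\mapsto D=X-Y$ is the self-adjoint operator $H_Y^{-1}-H_X^{-1}$. Its kernel is $H_X(\mathcal U)$, where $\mathcal U=\ker(H_X-H_Y)$. When $Q=I$,
\[
\mathcal U=\{U\in\Sy^p:U_{ab}=0\text{ unless }r_ar_b=1\}.
\]
The dimension of $\mathcal U$ is constant. Locally, $D$ therefore ranges over a manifold $\mathcal D$ of codimension $\dim\mathcal U$. By self-adjointness, $H_X(\mathcal U)$ is the normal space of $\mathcal D$ at $D$, and so depends on $D$ only. Hence, along a curve with constant $D$, the increments of $M$ lie in this fixed space. (This is the usual argument for degenerate gradient maps \cite{HN}.)

\emph{Step 3: reciprocal eigenvalues are positive.} Let $r_ar_b=1$ with $r=r_a\ne\pm1$. In rows and columns $a,b$, add to both $X$ and $Y$ the block
\begin{equation}\label{conic}
\begin{pmatrix}r\beta&\tau\\ \tau&\beta\end{pmatrix},\qquad\text{where}\quad(1+\beta)(1+r\beta)-\tau^2=1 .
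\end{equation}
Both $2\times2$ blocks keep determinant $1$, so their inverses are their adjugates. Adjugation is linear on $2\times2$ matrices. Thus $X-Y$ and $X^{-1}-Y^{-1}$ are unchanged, and we have a curve of pairs parametrized by an irreducible conic.

Let $G$, $G^*$ and $E$ vanish outside the block, and equal $\diag(r,1)$, $\diag(1,r)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on it. The increment of $M$ along the curve is
\[
-\tau H_I(E)+\beta\,[G^*-L(G)].
\]
We have $E\in\mathcal U$, and $\beta\ne0$ for small real $\tau\ne0$. By Step~2, $G^*-L(G)=H_I(U_0)$ for some $U_0\in\mathcal U$. Equivalently,
\begin{equation}\label{key}
L(G+U_0)=G^*-U_0 .
\end{equation}
The entries $(a,a)$ and $(b,b)$ of $U_0$ vanish. Positive definiteness of $L$ now yields
\begin{equation}\label{pos}
0<\langle G+U_0,G^*-U_0\rangle=2r-\|U_0\|_F^2,
\end{equation}
so $r>0$.

As the pair is not regular, either some $r_a$ equals $1$, or there are two reciprocal positive eigenvalues different from $1$. In particular $j\ge1$. By minimality of $j$, the solutions $X^-$ and $X^+$ are always linked. The symmetry $X\mapsto-X$ then gives:
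\begin{quote}
$(*)$\quad Over any real $M\in\OO$, a real solution with fewer than $j$ positive eigenvalues, or fewer than $j$ negative eigenvalues, is linked to $X^+(M)$.
\end{quote}

\emph{Step 4: some $r_a$ equals $1$.} If $j=1$, then $\dim\mathcal U=1$. So $\mathcal D$ is a real hypersurface on which both $D$ and $L(D)=X^{-1}-Y^{-1}$ are singular. Lemma~\ref{LemRank}, applied to rank $p-1$, gives a contradiction.

If $j\ge2$, replace the entry $(a,a)$ of both $X$ and $Y$ by $z\in\CC\setminus\{0\}$. This curve of pairs lies over $\OO$ for $z=1$, and hence for all but finitely many $z$. The remaining values of $z$ form a connected set, so none of the corresponding pairs is linked. For negative $z$, however, the first matrix has one negative eigenvalue and the second has $j-1$ positive eigenvalues. This contradicts $(*)$.

\emph{Step 5: no $r_a$ equals $1$.} Now $j\ge2$, and the conic (\ref{conic}) is available with $r>0$. If $j\ge3$, we argue as before. All but finitely many complex points of the conic give pairs over $\OO$, and none of these pairs is linked. At real points with $\beta$ sufficiently negative, both blocks are negative definite. The first matrix then has two negative eigenvalues and the second has $j-2$ positive eigenvalues. This contradicts $(*)$.

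It remains to treat $j=2$. Then $\mathcal U=\mathbb RE$, so $B=G+U_0$ is supported on the block. Let $B^*$ be its $2\times2$ adjugate, padded with zeros, and let $\Pi$ be the coordinate projection onto the block. Then $BB^*=B^*B=\kappa\Pi$, with $\kappa>0$ by (\ref{pos}). The construction applies at every point of the ball, and $B$ is analytic in $M$ because $U_0=H_I^{-1}(G^*-L(G))$. In fixed coordinates, (\ref{key}) reads
\[
L(QBQ^\top)=Q^{-\top}B^*Q^{-1}.
\]
At a point where $Q=I$, differentiate along the curve $M(t)=\Phi((1+t)I)$. Then $\dot Q+\dot Q^\top=I$, so $\tr(\Pi\dot Q)=1$. Self-adjointness of $L$ gives
\[
\langle\dot B+\dot QB+B\dot Q^\top,\,B^*\rangle=\langle B,\,\dot B^*-\dot Q^\top B^*-B^*\dot Q\rangle .
\]
Adjugation is self-adjoint on $\Sy^2$, so $\langle\dot B,B^*\rangle=\langle B,\dot B^*\rangle$. What remains is $2\kappa=-2\kappa$, a contradiction.
\end{prf}

\begin{prf}{Proof of Theorem \ref{ThmQuad}}
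Let $M\in\OO$ be real. The real solutions of (\ref{eq}) are the critical points of
\[
-\ln|\det X|+\langle M,X\rangle+\tfrac12\langle X,L(X)\rangle
\]
on the invertible matrices in $\Sy^p$. This function is proper and bounded below. Its Hessian $H_X$ is invertible at each critical point. The component with $j$ positive eigenvalues deformation retracts onto the Grassmannian of $j$-planes, by moving the eigenvalues to $\pm1$. By (F3) there are at least $\sum_j\binom pj=2^p$ real solutions. By Lemma~\ref{LemReal} and (F1), the transposition of any two of them belongs to the Galois group.
\end{prf}

\subsection{General Penalties}
\begin{prf}{Proof of Theorem \ref{ThmLoc}}
Let $P$ have finite order $d$, and write $g=\nabla P$. After a congruence, $\Gamma$ consists of the first $q$ columns of $I$. The Kronecker operators form a closed subset of the p.d. operators, because $v^\top Av=\langle vv^\top,L(vv^\top)\rangle^{1/2}$. Hence the hypothesis holds throughout a neighborhood of $Z_0$.

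\emph{Step 1: analyticity.} Consider the map
\begin{equation}\label{param}
(\Omega,Z,\lambda)\longmapsto(S,T,\lambda)=\big(\Omega^{-1}-\lambda g(Z),\ \Omega-Z,\ \lambda\big),
\end{equation}
for $\Omega\succ0$, $\lambda>0$ and $Z$ in that neighborhood. It is a local $C^1$ diffeomorphism, since $U\mapsto\Omega^{-1}U\Omega^{-1}+\lambda\nabla^2P(Z)[U]$ is p.d. If $\Omega\succ Z$ and $\lambda$ is small, its value is an input with $\hat\Omega=\Omega$. Its image therefore contains an input at which there is a closed form of order $d$. Near this input the inverse of (\ref{param}) is analytic. Hence so is (\ref{param}), and $g$ is analytic on a ball $\mathcal V$ around some $Z_1$ in the neighborhood.

The entries of $S,T,\lambda,\Omega$ are now analytic functions on the connected set
\[
\mathcal Y=\{(\Omega,Z,\lambda):\Omega\succ0,\ Z\in\mathcal V,\ \lambda>0\}.
\]
The polynomial relations among them are the same on every nonempty open subset of $\mathcal Y$. By Lemma~\ref{LemGal}(i), $\Omega$ is thus $d$-solvable over $\CC(S,T,\lambda)$ on each such subset, whether or not $S$ and $T$ are p.d. there.

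\emph{Step 2: degeneration.} Substitute
\[
\lambda=\varepsilon^{-2},\qquad\Omega=\varepsilon\tilde X,\qquad Z=\varepsilon\tilde X-T,\qquad
\tilde X=\begin{pmatrix}X&\varepsilon X'\\ \varepsilon X'^\top&\varepsilon X''\end{pmatrix},
\]
with $X\in\Sy^q$. (For $q=p$ the primed blocks are absent.) Let $(\varepsilon,T,X,X',X'')$ vary near $(0,-Z_1,I,0,I)$. The part with $\varepsilon>0$ parametrizes an open subset of $\mathcal Y$. Define
\[
\tilde M=\varepsilon S+\varepsilon^{-1}g(-T)=\tilde X^{-1}-\frac{g(\varepsilon\tilde X-T)-g(-T)}{\varepsilon},
\]
and put $M=\tilde M_{11}$, $M'=\tilde M_{12}$ and $M''=\varepsilon\tilde M_{22}$. By block inversion these three are analytic across $\varepsilon=0$. At $\varepsilon=0$ and $T=-Z_1$ they equal
\[
M=X^{-1}-L(X),\qquad M'=-X^{-1}X'(X'')^{-1}-\ell(X),\qquad M''=(X'')^{-1}.
\]
Here $L$ is the operator of the theorem, taken at $Z_1$, and $\ell$ is linear. The Jacobian with respect to $(X,X',X'')$ is block triangular and invertible. So $u=(\varepsilon,T,M',M'')$ and $M$ together form a system of local coordinates.

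In these coordinates $T$, $\lambda$ and $S=\varepsilon^{-1}\tilde M-\varepsilon^{-2}g(-T)$ have entries in $\mathcal M_u(M)$. Hence $X=\Omega_{11}/\varepsilon$ is $d$-solvable over $\mathcal M_u(M)$. By Lemma~\ref{LemGal}(iii), the local solution of $X^{-1}-L(X)=M$ is $d$-solvable over $\CC(M)$. Theorem~\ref{ThmQuad} in dimension $q$ and Lemma~\ref{LemGal}(ii) give $d\ge2^q$.
\end{prf}

The next proof contains an elementary case of Liouville's theorem for Jordan algebras \cite{Bertram}.

\begin{prf}{Proof of Theorem \ref{ThmMain}}
By Proposition~\ref{PropFam}, it suffices to show that a smooth penalty of order less than $2^p$ belongs to the family (\ref{family}).

Since $0$ is the only minimizer, the image of $\nabla P$ contains a neighborhood of $0$. By Sard's theorem $\nabla^2P$ is p.d. somewhere. Let $\mathcal Z$ be a component of the open set where it is p.d. By Theorem~\ref{ThmLoc} with $\Gamma=I$,
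\[
\nabla^2P(Z)[U]=A(Z)\,U\,A(Z),\qquad Z\in\mathcal Z,
\]
with $A(Z)\succ0$. The expression for $v^\top Av$ in the previous proof shows that $A$ is of class $C^1$.

Fix a point and apply a congruence so that $A=I$ there. Let $\alpha(U)$ be the derivative of $A$ in direction $U$. Symmetry of the third derivative of $P$ gives
\[
\alpha(U)V+V\alpha(U)=\alpha(V)U+U\alpha(V).
\]
For $V=I$ we get $2\alpha(U)=CU+UC$, with $C=\alpha(I)$. Substituting this back shows that $C$ commutes with $UV-VU$ for all $U,V\in\Sy^p$. These commutators span the skew-symmetric matrices, so $C$ is scalar.

The matrix $B=A^{-1}$ transforms like $Z$ under congruence. In the original coordinates its derivative is therefore $\gamma(Z)$ times the identity operator, for a scalar $\gamma(Z)$. Locally, each $B_{ij}$ then depends on $Z_{ij}$ only. So $\gamma$ is a function of $Z_{11}$ alone and also of $Z_{22}$ alone, and is constant. We conclude that $B(Z)=B_0+\gamma Z$ on $\mathcal Z$.

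On bounded subsets of $\mathcal Z$ the matrix $B$ is bounded, so the eigenvalues of $\nabla^2P$ are bounded away from zero. Thus $\mathcal Z$ is closed in the domain of $P$, and hence equals it. In particular $B_0\succ0$. On this domain $P$ and $P_{B_0^{-1},\gamma}$ have the same Hessian, and they have the same value and gradient at $0$. So they agree there. By lower semicontinuity $P$ tends to infinity at the boundary of its domain, which must therefore be all of $\{Z:B_0+\gamma Z\succ0\}$. This set is $\Sy^p$ only when $\gamma=0$.
\end{prf}

\begin{prf}{Proof of Proposition \ref{PropSharp}}
The Hessian is $L(U)=U+\tr(U)I$. Since $\langle vv^\top,L(vv^\top)\rangle=2\|v\|^4$, a Kronecker representation would have $A=\sqrt2I$ and $L(U)=2U$, which is false. By Theorem~\ref{ThmLoc} the order is at least $2^p$.

For the upper bound, let $M=S-\lambda T-\lambda\tr(T)I$ have eigenvalues $\mu_i$, and put $s=\lambda\tr\hat\Omega$. Then $\hat\Omega^{-1}-\lambda\hat\Omega=M+sI$, so
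\[
2\lambda\hat\Omega=\big[4\lambda I+(M+sI)^2\big]^{1/2}-(M+sI).
\]
Taking traces shows that $s$ is a root of
\[
\prod_{\sigma\in\{\pm1\}^p}\Big[(p+2)s+\tr M-\sum_{i=1}^p\sigma_i\sqrt{4\lambda+(\mu_i+s)^2}\Big].
\]
This product is even in each square root, and so is a polynomial in $s$. It has degree $2^p$, with leading coefficient $\prod_\sigma(p+2-\sum_i\sigma_i)\ne0$. Adjoining the $\mu_i$, then $s$, and then $p$ square roots gives a closed form of order $2^p$.
\end{prf}

\begin{prf}{Proof of Corollary \ref{Cor}}
Let $E_{ij}$ denote the matrix units. A Kronecker operator satisfies $\langle E_{ii},L(E_{jj})\rangle=A_{ij}^2$. So an element-wise multiplication can be Kronecker only with diagonal $A$, that is, with a weight matrix of rank one.

(i) At a point without zero entries, the Hessian multiplies element-wise by $a(a-1)\Lambda_{ij}|Z_{ij}|^{a-2}$. Outside the stated exception, $Z$ can be chosen so that these positive weights do not have rank one. Apply Theorem~\ref{ThmLoc} with $\Gamma=I$.

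(ii) At $Z=\diag(z,1,\dots,1)$ with $z>0$, the Hessian multiplies element-wise by the divided differences of $x\mapsto ax^{a-1}$, which are positive. Rank one would require
\[
\Big(\frac{z^{a-1}-1}{z-1}\Big)^2=(a-1)^2z^{a-2}.
\]
For $a\ne2$ this fails as $z\downarrow0$.

(iii) Let $\Gamma$ be the identity matrix of size $p-1$ with a row of ones appended. The operator $L$ of Theorem~\ref{ThmLoc} has quadratic form $\sum_{i\ne j}U_{ij}^2+2\|U\mathbf 1\|^2$, which is p.d. As $\langle E_{ii},L(E_{jj})\rangle=0$ for $i\ne j$, a Kronecker representation would have diagonal $A$. This would give $\langle E_{11},L(E_{12}+E_{21})\rangle=0$, whereas the actual value is $2$.
\end{prf}

\end{document}
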